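# NONPARAMETRIC DISCRIMINATION: THE CHOICE OF THE WINDOW

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An observation $Z$ in $\mathbb R^p$, with value $z$, has been drawn from one of two distributions $F$ and $G$, and we are to say which. Let $f$ and $g$ be their densities with respect to $H=F+G$, and fix $c>0$. If the densities are known, one uses the likelihood ratio procedure $L(c)$, which chooses $F$ when $f(z)>cg(z)$.

Suppose that we have only independent samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$. Fix and Hodges [1] proposed to estimate the densities by counting sample points in small regions near $z$. With weight functions in place of regions [2], their rule is to choose $F$ if and only if

$$\frac1m\sum_i K_n(X_i-z)>\frac cn\sum_j J_n(Y_j-z). \tag{1}$$

Two features of [1] suggest a question. The procedure $L(c)$ is defined there for every pair $F,G$. The regions, in Lemma 3 of that paper, may have any shape at all, but the distributions must then have continuous Lebesgue densities. Which shapes may still be used when $F$ and $G$ are unrestricted?

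We separate three cases, according to the form of the weights.

(i) $K_n=J_n$ is the indicator of a shrinking region, whose shape may change with $n$.

(ii) $K_n(u)=K(u/h_n)$ and $J_n(u)=J(u/h_n)$, where $K$ and $J$ are integrable, with integral one.

(iii) $K_n(u)=J_n(u)=k(|u|/h_n)$, where $k$ decreases to zero, perhaps too slowly for integrability.

Bandwidths will always satisfy $h_n\to0$ and $nh_n^p\to\infty$.

Sufficient conditions have long been available. If $F$ and $G$ have Lebesgue densities, any two probability densities will serve as $K$ and $J$ [3]. For arbitrary distributions, following Stone [4], consistency was proved by Devroye and Wagner [5] and by Spiegelman and Sacks [6] for bounded nonnegative kernels of compact support which are bounded away from zero near the origin. Greblicki, Krzyżak and Pawlak [7] treated case (iii) when $t^pk(t)\to0$. The standard general result is that of Devroye and Krzyżak [8]; see also [9, Chapter 10]. It requires $K=J$ to be *regular*: nonnegative, bounded away from zero near the origin, and such that

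$$\sum_Q\sup_Q K<\infty, \tag{2}$$

where $Q$ runs over the unit cubes of the integer lattice. The converse in [8] concerns the bandwidth. We know of no converse concerning the kernel.

Our main result, in Section 5, settles case (ii) for *tame* kernels. This class, defined in Section 2, contains all continuous integrable functions and the indicators of ordinary closed regions. For such kernels, (1) is consistent for every pair $F,G$ if and only if $K=J\ge0$, condition (2) holds, and $K(u)+K(-u)$ is bounded away from zero near the origin. **For continuous integrable kernels, therefore, the condition of Devroye and Krzyżak is necessary as well as sufficient.** For discontinuous kernels it is not necessary: a half-ball will serve as a window.

Section 4 settles case (i) for tame regions whose volume, multiplied by $n$, tends to infinity. Section 6 finds the functions $k$ in case (iii) that give consistency for every pair and every bandwidth sequence.

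The method comes from potential theory. The duality in Lemma 1 is of a kind developed by Kishi [10], and a weak type inequality for symmetric kernels obeying a maximum principle appears in Quinn and Verbitsky [11]. Aldaz [12] has related characterizations for averages over metric balls. Opposing a Cantor measure to a sequence of atoms, as in Lemma 4, is an idea of Preiss, used for nearest neighbor rules by Pestov [13]. The principal new step is Lemma 8, which shows that for a tame kernel the maximum principle forces (2).

## 2. The notions of universal consistency and of an outvoted measure.

We regard $m$ as a function of $n$, with $m/n$ bounded away from $0$ and $\infty$. The observation $Z$ is independent of the samples.

**Definition 1.** A sequence of procedures is *universally consistent* if, for every pair of Borel distributions $F,G$, and whichever of them is the law of $Z$,

$$P\{f(Z)\ne cg(Z),\text{ and the procedure disagrees with }L(c)\}\to0 .$$

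This is consistency in the sense of decision functions [1], with the borderline set left out of account.

Singular distributions can detect the values of a kernel on a Lebesgue null set. For our necessary conditions we must therefore tie those values to the others.

**Definition 2.** A real function $K$ on $\mathbb R^p$ is *tame* if it is integrable, bounded on bounded sets, upper semicontinuous and continuous almost everywhere, and if for every $x$ there are continuity points $u_j\to x$ with $K(u_j)\to K(x)$.

Continuous integrable functions are tame. So is the indicator of a compact set that is the closure of its interior and has a null boundary. We call such a set a *tame region*.

For a finite measure $\mu$, write $|\mu|$ for its total mass, and put

$$K\mu(z)=\int K(x-z)\,\mu(dx),\qquad K^R(u)=K(u)\,1\{|u|\ge R\}.$$

If $F_m$ and $G_n$ are the empirical distributions, (1) reads $K_nF_m(z)>cJ_nG_n(z)$.

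**Definition 3.** Let $K\ge0$. A finitely supported measure $\mu$ is *outvoted* if

$$K\mu(z)\le K(-z)\quad\text{at every atom }z\text{ of }\mu .$$

Let $\gamma_R(K)$ be the supremum of $|\mu|$ over outvoted measures whose atoms all satisfy $|z|\ge R$, and let $\gamma(K)=\gamma_0(K)$.

In words, a unit mass at the origin casts at least as large a vote as the whole of $\mu$, at every point where $\mu$ lives. If $K(0)=0$, every point mass is outvoted and $\gamma(K)=\infty$. Under dilation, $\gamma_R(K(\cdot/h))=\gamma_{R/h}(K)$.

## 3. A sufficient condition for consistency.

We first show that $\gamma$, although defined by a single point mass, controls the vote of every measure.

**Lemma 1.** *Let $K\ge0$ be a Borel function with $K(0)>0$, and let $R\ge0$.*

*(a) If $w$ is a finitely supported measure with $\sum_z w_zK(x-z)\le1$ at each of its atoms $x$, then $\sum_z w_zK^R(y-z)\le\gamma_R(K)$ for every $y$.*

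*(b) If $K$ is bounded, then for all finite measures $\mu,\nu$ and all $\lambda>0$,*

$$\mu\{K^R\nu>\lambda K\mu\}\le\gamma_R(K)\,|\nu|/\lambda .$$

*Proof.* Let $(a_{ij})$ be a nonnegative square matrix with positive diagonal, and let $b_i\ge0$. The map

$$t_i\mapsto a_{ii}^{-1}\Big(b_i-\sum_{j\ne i}a_{ij}t_j\Big)_+$$

sends the box $\prod_i[0,b_i/a_{ii}]$ continuously into itself. By Brouwer's theorem it has a fixed point $t\ge0$, and then

$$\sum_j a_{ij}t_j\ge b_i\ \text{ for all }i,\quad\text{with equality where }t_i>0. \tag{3}$$

(a) By translation we may take $y=0$. Let $S$ be the set of atoms of $w$ with $|z|\ge R$. By (3) there is a measure $\mu$ on $S$ with $K\mu(z)\ge K(-z)$ on $S$, and with equality at its own atoms. This measure is outvoted, so

$$\sum_{z\in S}w_zK(-z)\le\sum_z w_zK\mu(z)=\sum_x\mu_x\sum_z w_zK(x-z)\le|\mu|\le\gamma_R(K).$$

(b) Suppose first that $\mu$ and $\nu$ are finitely supported. Let $S$ be the set of atoms of $\mu$ at which $K^R\nu>\lambda K\mu$. By (3) there is a measure $w$ on $S$ with $\sum_z w_zK(x-z)\ge1$ for $x\in S$, and with equality at its own atoms. Using (a),

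$$\lambda\mu(S)\le\lambda\sum_z w_zK\mu(z)\le\sum_z w_zK^R\nu(z)\le\gamma_R(K)|\nu| .$$

For general nonzero $\mu,\nu$, draw $\xi_1,\dots,\xi_r$ independently from $\mu/|\mu|$ and put $\mu_r=(|\mu|/r)\sum_i\delta_{\xi_i}$. Form $\nu_r$ independently in the same way. Apply the inequality to $\mu_r,\nu_r$ and take expectations, to obtain

$$|\mu|\,P\{K^R\nu_r(\xi_1)>\lambda K\mu_r(\xi_1)\}\le\gamma_R(K)|\nu|/\lambda .$$

Given $\xi_1$, the two sides of the inequality in braces converge almost surely to $K^R\nu(\xi_1)$ and $\lambda K\mu(\xi_1)$. Fatou's lemma completes the proof. ∎

**Theorem 2.** *Let $K_n=J_n$ be Borel functions, and put $v_n=\int_{|u|\le1}K_n(u)\,du$. Suppose that $nv_n\to\infty$, and that $0\le K_n\le A$ and $\gamma(K_n)\le A$ for some constant $A$ and all large $n$. Suppose also that, for each $\delta\in(0,1)$, either $\gamma_\delta(K_n)\to0$ or $\sup K_n^\delta=o(v_n)$. Then (1) is universally consistent.*

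*Proof.* Let $D$ be a ball, and let $\nu$ be Lebesgue measure on the concentric ball whose radius is larger by one. Then $K_n\nu\ge v_n$ on $D$, and Lemma 1(b) gives

$$H\{z\in D:K_nH(z)<\varepsilon v_n\}\le A|\nu|\varepsilon .$$

Since $D$ and $\varepsilon$ are arbitrary, $K_nH>0$ almost everywhere $(H)$, and $v_n/K_nH$ is bounded in $H$-measure. It follows that

$$nK_nH\to\infty,\qquad K_n^\delta H/K_nH\to0\qquad\text{in }H\text{-measure}. \tag{4}$$

Under the alternative $\gamma_\delta(K_n)\to0$, the second assertion comes instead from Lemma 1(b) with $\mu=\nu=H$.

Choose a uniformly continuous $\varphi$, with values in $[0,1]$, such that $\int|f-\varphi|\,dH<\varepsilon^2$. Choose $\delta$ so that $\varphi$ varies by at most $\varepsilon$ over distances less than $\delta$. Then

$$\Big|\frac{K_nF}{K_nH}-f\Big|\le\frac{K_n(|f-\varphi|H)}{K_nH}+\varepsilon+\frac{K_n^\delta H}{K_nH}+|\varphi-f| .$$

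By Lemma 1(b), the first term exceeds $\varepsilon$ on a set of $H$-measure at most $A\varepsilon$. The last does so on a set of measure at most $\varepsilon$. Hence $K_nF/K_nH\to f$ in $H$-measure.

For fixed $z$, the ratio $K_nF_m/K_nH$ has mean $K_nF/K_nH$ and variance at most $A/(mK_nH)$. By (4) and Chebyshev's inequality, its value at $Z$ tends in probability to $f(Z)$. In the same way $K_nG_n(Z)/K_nH(Z)\to g(Z)$, and the theorem follows. ∎

**Remarks.** (1) With $R=0$, Lemma 1(a) is a maximum principle: a potential that is at most $1$ on the support of its measure is at most $\gamma$ everywhere.

(2) The customary proofs bound $\int K(y-z)\,\mu(dz)/K\mu(z)$ uniformly in $y$ and $\mu$. No such bound holds for the indicator of $[0,1]$, as one sees by taking $\mu$ uniform on $[0,1]$ and $y=1$. Theorem 2 will nevertheless apply to this window.

## 4. Consistency for regions of arbitrary shape.

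We turn to the converse. An outvoted measure of large mass defeats the procedure at one sample size. To defeat it at infinitely many, we shall nest such measures inside one another, and for this they must survive small displacements.

**Lemma 3.** *Let $K\ge0$ be tame and not identically zero, and let $0<M<\gamma(K)$. There are disjoint closed balls $B_1,\dots,B_r$ not containing the origin, positive masses $\mu_i$ with sum $M$, and numbers $0<a_i<b_i$, such that*

$$\sum_j\mu_jK(x_j-z)\le a_i<b_i\le K(-z)\quad\text{whenever }z\in B_i\text{ and }x_j\in B_j\text{ for all }j. \tag{5}$$

*Proof.* There is a measure $\mu=\sum\mu_i\delta_{z_i}$ of mass $M$ with $K\mu(z_i)<K(-z_i)$ for all $i$. If $K(0)>0$, scale down an outvoted measure of larger mass. If $K(0)=0$, take one atom at a point where $K(-z)>0$.

Choose $K\mu(z_i)<a_i<b_i<K(-z_i)$. By upper semicontinuity, the left inequality in (5) holds on small disjoint neighborhoods of the $z_i$. By the last clause of Definition 2, the $i$-th neighborhood contains a ball on which $K(-z)\ge b_i$. Inside it take a ball that misses the origin. ∎

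Our counterexamples are built in stages. Each stage consists of finitely many disjoint closed balls $U$, called cells, with positive weights $q_U$ of sum one. Stage $0$ is the unit ball. At the next stage each cell is replaced by smaller cells inside it, its children, which share its weight. Put the weights at the centers of the cells, and take a weak limit point $\Gamma$ of these measures. Then $\Gamma(U)=q_U$ for every cell, and $\Gamma$ is carried by the set $C$ of points that lie in a cell at every stage.

Different cells can be kept from interfering by the following observation.

**(P)** *Fix the cells of one stage, finitely many tame kernels, finitely many vectors $v$, a point $e$, and $\varepsilon>0$. For all small $h$ there are points $y_U\in U$, each within half the radius of the center, with this property. Whenever $y'$ is $e$ or is $y_{U'}$ with $U'\ne U$, each kernel is continuous at $(y'-y_U)/h+v$ and has absolute value less than $\varepsilon$ there.*

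To see this, choose the $y_U$ independently and uniformly in the permitted balls. Each of the finitely many points $(y'-y_U)/h+v$ then has a density bounded by a constant times $h^p$. It is almost surely a continuity point of each kernel $K$, and the expectation of $|K|$ there is $O(h^p\int|K|)$. Markov's inequality gives (P).

**Lemma 4.** *Let $K_n=J_n\ge0$ be tame and not identically zero. Suppose that either*

*(A) $K_n=K(\cdot/h_n)$ with $\gamma(K)=\infty$, or*

*(B) the supports of the $K_n$ shrink to the origin, and $\limsup\gamma(K_n)=\infty$.*

*Then there are mutually singular $F,G$ such that, when $Z$ has law $F$, the probability that (1) chooses $F$ tends to zero along a subsequence.*

*Proof.* Suppose that stage $l-1$ has been built, and put $M=4^l$. Choose a large $n=n_l>n_{l-1}$ with $\gamma(K_n)>M$ and $n\min_U q_U\ge4^l$. Take $B_i,\mu_i,a_i,b_i$ for $K_n$ from Lemma 3. In case (A), obtain them by dilating one fixed system for $K$, so that $\mu_i,a_i,b_i$ do not depend on $n$. In both cases the $B_i$ are as close to the origin as we please when $n$ is large.

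For large $n$ we can find points $y_U\in U$ and closed balls $U_i\subset y_U+B_i\subset U$ such that

$$K_n(x-z)\le q_U(b_i-a_i)/M\qquad(z\in U_i,\ x\in U'_j,\ U'\ne U). \tag{6}$$

In case (B), take for $y_U$ the center of $U$; the left side of (6) vanishes. In case (A), apply (P) to the differences of the centers of the undilated balls, and take for $U_i$ a very small ball about the center of $y_U+B_i$. The $U_i$, with weights $q_U\mu_i/M$, form stage $l$.

Let $F=\Gamma$ and

$$G=\sum_{l\ge1}2^{-l}\sum_{U\text{ of stage }l-1}q_U\,\delta_{y_U}.$$

No $y_U$ lies in a child of $U$. Thus $F(C)=1$ and $G(C)=0$.

Take $n=n_l$ and $z$ in a cell $U_i$ of stage $l$. By (5) and (6),

$$K_nF(z)\le4^{-l}q_Ub_i,\qquad K_nG_n(z)\ge b_i\,G_n\{y_U\}.$$

The expected number of $Y$'s at $y_U$ is at least $2^l$. By Chebyshev's inequality, $G_n\{y_U\}\ge2^{-l-1}q_U$ except with probability at most $4\cdot2^{-l}$. By Markov's inequality, $K_nF_m(z)\le c\,2^{-l-1}q_Ub_i$ except with probability at most $2^{1-l}/c$. So (1) chooses $F$ with probability at most $(4+2/c)2^{-l}$, uniformly for $z\in C$. ∎

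We can now answer the question for the regions of [1]. Define the *order* of a set $\Delta$ to be the supremum of the sizes of the finite sets $I\subset\Delta$ such that $u-u'\notin\Delta$ for all distinct $u,u'\in I$.

**Theorem 5.** *Let $\Delta_n$ be tame regions with $\sup\{|u|:u\in\Delta_n\}\to0$ and $n\operatorname{vol}(\Delta_n)\to\infty$. Let $K_n=J_n$ be the indicator of $\Delta_n$. Then (1) is universally consistent if and only if the orders of the $\Delta_n$ are bounded for all large $n$.*

*Proof.* By Theorem 2 and Lemma 4, it suffices to show that a nonempty tame region $\Delta$ of order $N$ satisfies $N\le\gamma(1_\Delta)\le2N$. The first inequality holds because counting measure on $-I$ is outvoted. If $0\notin\Delta$, then any tight cluster of interior points may be taken as $I$, and $N=\infty$.

Suppose that $0\in\Delta$, and let $\mu$ be outvoted. Its atoms $z$ lie in $-\Delta$ and satisfy $\mu(z+\Delta)\le1$. For any nonempty set $S$ of atoms,

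$$\int_S\mu(S\cap(z-\Delta))\,\mu(dz)=\int_S\mu(S\cap(x+\Delta))\,\mu(dx)\le\mu(S).$$

Some $z\in S$ therefore has $\mu(S\cap(z-\Delta))\le1$. Select it, and delete from $S$ the atoms in $(z+\Delta)\cup(z-\Delta)$, whose mass is at most $2$. Starting from all the atoms and repeating, we select at least $|\mu|/2$ points, no two of which have a difference in $\Delta$. Their negatives lie in $\Delta$, so $|\mu|\le2N$. ∎

**Remarks.** (1) This greedy selection is a standard device for directed graphs; see [14].

(2) A convex body symmetric about the origin has order at most $3^p$, since the sets $u+\frac12\Delta$, $u\in I$, are disjoint and lie in $\frac32\Delta$. Such regions may thus become as eccentric as the two hypotheses of the theorem allow.

## 5. Consistency for integrable kernels.

**Theorem 6.** *Let $K$ and $J$ be tame, with integral one. Fix any sequence $h_n\to0$ with $nh_n^p\to\infty$, and put $K_n=K(\cdot/h_n)$, $J_n=J(\cdot/h_n)$. Then (1) is universally consistent if and only if*

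*(a) $K=J\ge0$;*

*(b) for some $\kappa>0$, $K(u)+K(-u)\ge\kappa$ throughout a neighborhood of the origin;*

*(c) $\sum_Q\sup_QK<\infty$, where $Q$ runs over the unit cubes of the integer lattice.*

*The conditions are sufficient for Borel kernels of integral one, whether tame or not.*

The proof needs two lemmas. The first disposes of (a).

**Lemma 7.** *Under the hypotheses of Theorem 6, universal consistency implies (a).*

*Proof.* The idea is to place, at infinitely many scales, a light cluster where its vote is decided by a heavy neighbor.

If (a) held almost everywhere, Definition 2 would make it hold everywhere. Indeed, the points $u_j$ in that definition may be moved off any null set, which gives $0\le K(x)=\lim J(u_j)\le J(x)$, and symmetrically. So if (a) fails, the relation $K(v)=J(v)\ge0$ fails at some common continuity point $v\ne0$.

We can then find $\alpha,\beta\in(0,1)$ such that

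$$\alpha-c\beta\qquad\text{and}\qquad d=\alpha K(v)-c\beta J(v)$$

have strictly opposite signs. If $K(v)\ne J(v)$, start with $\alpha=c\beta$ and move $\alpha$ slightly. If $K(v)=J(v)<0$, any $\alpha\ne c\beta$ will do. Let $T\ge1$ bound $|K|$ and $|J|$ on the ball $|u|\le|v|+1$. Fix $\eta\in(0,1)$ with $\eta(1+c)T\le(1-\eta)|d|/2$, and a point $e$ outside the unit ball.

Given stage $l-1$, put $\varepsilon=\min_Uq_U/l$. Choose $n=n_l>n_{l-1}$ so large that $n\min_Uq_U^2\ge l$, that $h_n|v|$ is less than half the radius of every cell, and that (P) applies to $K,J$ with the vectors $0,v$. Give each cell $U$ two children: a light one $U_0$ about $y_U$, of weight $\eta q_U$, and a heavy one $U_1$ about $y_U+h_nv$. Take them so small that, for $z\in U_0$, the values $K_n(x-z)$ and $J_n(x-z)$

- are at most $T$ in absolute value for $x\in U_0\cup U_1$;
- are within $\varepsilon$ of $K(v)$ and $J(v)$, respectively, for $x\in U_1$;
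- are at most $\varepsilon$ in absolute value if $x=e$ or $x$ lies in a child of another cell.

Let $F=\alpha\Gamma+(1-\alpha)\delta_e$ and $G=\beta\Gamma+(1-\beta)\delta_e$. For $z\in U_0$ and $n=n_l$, the statistic $(K_nF_m(z)-cJ_nG_n(z))/q_U$ has variance $O(1/l)$. Its mean differs from $(1-\eta)d$ by at most $(1+c)(\eta T+1/l)$. It therefore has the sign of $d$ with probability tending to one, uniformly over the light cells.

On $C$, however, $L(c)$ decides by the sign of $\alpha-c\beta$. The light cells of each stage have $F$-measure $\alpha\eta$, so the procedure is not consistent. ∎

**Lemma 8.** *Let $K\ge0$ be a Borel function, not identically zero. If (b) and (c) hold, then $\gamma(K)<\infty$ and $\gamma_R(K)\to0$ as $R\to\infty$. Conversely, if $K$ is tame and $\gamma(K)<\infty$, then (b) and (c) hold.*

*Proof.* Write $\gamma,\gamma_R$ for $\gamma(K),\gamma_R(K)$. Whenever (b) holds, subdivide the unit cubes into equal cubes $Q'$, so small that the inequality in (b) holds on $Q'-Q'$. Every outvoted $\nu$ then satisfies

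$$\nu\{x\in Q':K(-x)\le t\}\le2t/\kappa\qquad(t\ge0). \tag{7}$$

For if $S$ is the set in braces, then

$$\tfrac12\kappa\,\nu(S)^2\le\int_S\int_SK(x-z)\,\nu(dx)\,\nu(dz)\le\int_SK\nu\,d\nu\le t\,\nu(S).$$

Take $t=\sup_{x\in Q'}K(-x)$, and sum over the cubes that meet $\{|x|\ge R\}$. This proves the first assertion.

For the converse, note that $\gamma<\infty$ implies $K(0)>0$. We proceed in three steps.

*Step 1: (b) holds.* Suppose it does not. For $0<t<K(0)$, the set

$$O=\{u:K(u)<t,\ K(-u)<t\}$$

is open and symmetric, and contains arbitrarily small nonzero vectors. Let $B$ be an open ball on which $K(-z)\ge b>0$. If all nonzero differences of a finite set $I\subset B$ lie in $O$, the same is true of $I\cup(I+u)$ for small $u\in O$. The new set is twice as large and still lies in $B$. There are thus such sets of arbitrarily large size $N$.

On such a set, the uniform measure of total mass $b/(t+K(0)/N)$ is outvoted. Letting $N\to\infty$ and then $t\to0$ gives $\gamma=\infty$, a contradiction.

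*Step 2: $\gamma_R\to0$.* The idea is to take a nearly extremal outvoted measure and displace its atoms at random. Since $K$ is integrable, it then hardly interacts with a distant outvoted measure, and the two can be added.

Suppose that $\gamma_R>\varepsilon$ for all $R$, where $0<\varepsilon<1$. Put $\eta=\varepsilon/4$, and apply Lemma 3 with $M=\gamma-\eta$. Let the balls $B_i$ lie in $\{|z|\le R_0\}$, and put

$$\theta=\min_i(b_i-a_i),\qquad A=\gamma/\min_i\operatorname{vol}(B_i).$$

Let $\xi_i$ be uniformly distributed on $B_i$, and let $\mu=\sum\mu_i\delta_{\xi_i}$. For each $R>R_0$ choose a nonrandom outvoted measure $\nu$, with atoms in $\{|x|\ge R\}$ and $\varepsilon<|\nu|\le\gamma$.

The effect of $\nu$ at the atoms of $\mu$ is small, since

$$E\,K\nu(\xi_i)\le A\int_{|u|\ge R-R_0}K(u)\,du\to0\qquad(R\to\infty). \tag{8}$$

For the effect in the other direction, let $I(Q')$ be the integral of $K$ over the points within distance $R_0$ of $-Q'$. These sets have bounded overlap. Hence the sum $s(R)$ of $I(Q')$ over the cubes meeting $\{|x|\ge R\}$ tends to zero. For $x\in Q'$ we have $E\,K\mu(x)\le A\,I(Q')$.

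Call an atom $x$ of $\nu$ *spoiled* if $K\mu(x)>\eta K(-x)$. Fix $T>0$. By (7), the atoms $x\in Q'$ with $K(-x)\le T\,I(Q')$, taken over all cubes, have total mass at most $2Ts(R)/\kappa$. By Markov's inequality, each of the other atoms is spoiled with probability at most $A/(\eta T)$. Therefore

$$E\,\nu(\text{spoiled atoms})\le\frac{2Ts(R)}\kappa+\frac{\gamma A}{\eta T}. \tag{9}$$

Choose $T$ large, and then $R$ large. By (8) and (9), there are values of the $\xi_i$ for which $K\nu(\xi_i)\le\theta$ for all $i$, and for which the spoiled atoms have mass less than $\varepsilon/2$. Let $\nu'$ be the restriction of $\nu$ to its unspoiled atoms, and put $\sigma=\mu+(1-\eta)\nu'$.

At $\xi_i$, by (5), we have $K\sigma\le a_i+\theta\le K(-\xi_i)$. At an atom $x$ of $\nu'$ we have

$$K\sigma(x)\le\eta K(-x)+(1-\eta)K(-x)=K(-x).$$

So $\sigma$ is outvoted. But $|\sigma|\ge\gamma-\varepsilon/4+3\varepsilon/8>\gamma$, which is impossible.

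*Step 3: (c) holds.* By Step 2, choose $R>0$ with $\gamma_R\le\frac12$. Let $S$ be any nonempty finite set whose points are at mutual distances at least $R$. Give each point the same mass $s$, chosen so that

$$\max_{x\in S}\ s\sum_{z\in S}K(x-z)=1.$$

At a maximizing point, Lemma 1(a) shows that the terms with $z\ne x$ contribute at most $\frac12$. Hence $sK(0)\ge\frac12$. Lemma 1(a), applied now with radius zero and $y=0$, gives

$$\sum_{z\in S}K(-z)\le\gamma/s\le2\gamma K(0).$$

The unit cubes fall into finitely many classes, within each of which any two cubes are at distance at least $R$. We may choose one point freely from each of finitely many cubes of a class, and take their negatives as $S$. So the sum of $\sup_QK$ over each class is at most $2\gamma K(0)$. ∎

*Proof of Theorem 6.* Suppose that (1) is universally consistent. Lemma 7 gives (a), Lemma 4 then gives $\gamma(K)<\infty$, and Lemma 8 gives (b) and (c).

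Conversely, suppose that (a), (b) and (c) hold. Then $K$ is bounded. By Lemma 8, $\gamma(K_n)=\gamma(K)<\infty$ and $\gamma_\delta(K_n)=\gamma_{\delta/h_n}(K)\to0$. Since $v_n\sim h_n^p$, Theorem 2 applies. ∎

**Remarks.** (1) For continuous $K$, condition (b) says only that $K(0)>0$, and the three conditions reduce to regularity in the sense of [8]. That paper uses one labelled sample rather than two samples of fixed sizes. Our counterexamples use only Markov's and Chebyshev's inequalities for sums of independent terms, so they apply to that scheme too, with equal priors and $c=1$.

(2) In the plane, let $K$ be proportional to

$$(1+u_1^2+u_2^2)^{-1/2}\exp(-u_1^2u_2^2).$$

It is integrable, since for $|u_1|\ge1$ its integral in $u_2$ is $O(u_1^{-2})$, and symmetrically. It is positive, analytic, symmetric and decreasing along every ray. By [3] it gives consistency for all pairs with Lebesgue densities. Yet (c) fails along the axes, so no bandwidths with $h_n\to0$ and $nh_n^2\to\infty$ make it universally consistent.

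(3) Dilates of a tame region $\Delta$ are universally consistent exactly when $\Delta\cup(-\Delta)$ is a neighborhood of the origin. A closed half-ball with $z$ at the center of its flat face passes this test. For $p\ge2$, a cube with $z$ at a corner fails it, and so does a ball with $z$ on its boundary.

## 6. Alternative weights with heavy tails.

Step 2 of Lemma 8 depended on integrability. Without it (c) is no longer necessary, and for radial decreasing weights the exact condition is as follows.

**Theorem 9.** *Let $k:[0,\infty)\to[0,\infty)$ be nonincreasing, positive near zero, and tend to zero at infinity. Put $V(t)=\int_{|u|\le t}k(|u|)\,du$ and $K_n(u)=J_n(u)=k(|u|/h_n)$. Then (1) is universally consistent for every sequence with $h_n\to0$ and $nh_n^p\to\infty$ if and only if*

$$t^pk(t)/V(t)\to0\qquad(t\to\infty). \tag{10}$$

*Proof.* We first bound $\gamma$ for $K(u)=k(|u|)$, by the cone argument of Ugaheri [15] and Stone [4]. Cover $\mathbb R^p$ by finitely many cones, in each of which any two vectors make an angle of at most $60^\circ$. Let $\mu$ be outvoted, and let $z$ be its farthest atom in a given cone. Every atom $x$ in that cone has $|x-z|\le|z|$, so

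$$k(|z|)\,\mu(\text{cone})\le K\mu(z)\le k(|z|).$$

Since $K\mu(z)>0$, the cone has mass at most one. Hence $\gamma(K)<\infty$.

For $0<\delta<1$ and $t=\delta/h_n$, we have $\sup K_n^\delta=k(t)$ and $v_n\ge\delta^pV(t)/t^p$. Also $nv_n\to\infty$. So (10) is sufficient, by Theorem 2.

For necessity, let $\omega$ be the volume of the unit ball, and put

$$D(t)=k(t)-k(2t),\qquad W(t)=\int\big(k(|u|)-k(t)\big)_+\,du .$$

Then $0<W(t)\le V(t)$ for large $t$, and $0\le W(2t)-W(t)\le\omega(2t)^pD(t)$. If $t^pD(t)/W(2t)\to0$, it follows that $W(2t)\le\frac32W(t)$ for large $t$. In that case

$$k(t)=\sum_{i\ge0}D(2^it)\le o(1)\,t^{-p}W(t)\sum_{i\ge0}2^{-ip}(3/2)^{i+1},$$

which gives (10). So if (10) fails, there are a constant $A$ and $t_j\to\infty$ with $0<W(2t_j)\le At_j^pD(t_j)$. Let $h_n$ run through the values $1/t_j$ slowly enough that $nh_n^p\to\infty$.

Suppose that $c\ge1$. Let $G=\delta_0$. Let $F$ spread mass $a<\min(1,\omega/(2A))$ uniformly on the unit ball, where $a>0$, and put the rest at a point of norm $3$. For $|z|\le1$ and $t=1/h_n$,

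$$K_nG_n(z)\ge k(2t)+D(t),\qquad E\big(K_nF_m(z)-k(2t)\big)_+\le\frac{aW(2t)}{\omega t^p}\le\frac{D(t)}2 .$$

With probability at least $\frac12$, therefore, $K_nF_m(z)<K_nG_n(z)$, and $G$ is chosen. The distributions are mutually singular, and under $F$ the probability of disagreement with $L(c)$ stays at least $a/2$. If $c<1$, interchange the two distributions. ∎

For example, $k(t)=(1+t)^{-p}$ satisfies (10), although it is not regular and does not meet the condition $t^pk(t)\to0$ of [7]. No smaller positive exponent satisfies (10).

For tame kernels our findings amount to a short prescription, none of whose parts can be omitted if $F$ and $G$ are to be arbitrary. Smooth both samples with the same nonnegative kernel. Make sure that, of any two points close together, at least one gives the other a weight bounded away from zero. Finally, check that the maxima of the kernel over unit cubes have a finite sum.
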